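# Sharp Limits of Delay-Aware Network Coding at a Shared Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a relay that carries several two-way lines in adversarial traffic. It can code two opposite packets of a line into one transmission, and it pays $C>1$ per transmission and one unit per packet per slot of delay. Hsu obtained an asymptotic competitive ratio of $\frac{e}{e-1}$ for one line with one waiting queue, and asked about lines that share a limit of $M$ transmissions per slot. We show that no constant ratio is then possible. Already for two lines, the optimal ratio on $N$ packets is $\Theta(1+\sqrt{N/(MC)})$, with or without randomization. When the number of lines is unrestricted, we also find sharp constants. For fixed $M$ and $C$, the optimal deterministic ratio is $(1+o(1))\sqrt{N/(2MC)}$. If the online relay gets $m$ extra transmissions per slot, where $1\le m<M$, the optimal deterministic ratio over all traffic is exactly $1+M/m$. The optimal randomized ratio is $(1+o(1))M/(2m)$ as $M/m\to\infty$.

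## I. Introduction

A wireless relay holding two packets that travel in opposite directions can broadcast their XOR and save a transmission. A relay holding only one of them must either send it or wait for a partner. Hsu [1] studied this decision without assumptions on the traffic. For a line in which one direction may wait, he gave a randomized online algorithm whose competitive ratio tends to $\frac{e}{e-1}$ as the transmission cost grows. This is the ratio of the ski-rental problem.

A relay often lies on several lines. As noted in [1], the guarantee carries over if each line has its own transmission allowance. The case of one allowance for all lines is left there as future work, with the suggestion that primal-dual methods for box constraints might apply.

Sharing changes what a missed coding opportunity costs. Besides energy, it consumes a transmission that another line needed. The displaced packet leaves a backlog, and under full load that backlog never drains. This paper quantifies the resulting loss, and how it decreases with extra capacity.

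### A. Contributions

We compare an online relay allowed $M+m$ transmissions per slot with an offline relay allowed $M$. The question in [1] is the case $m=0$. Write $R=M/m$, with $R=\infty$ if $m=0$.

For every number $K\ge2$ of lines, the optimal ratio on at most $N$ packets is
$$\Theta\Big(1+\min\big\{R,\sqrt{N/(MC)}\big\}\Big),$$
both for deterministic and for randomized algorithms (Theorems 2 and 5). Thus no method can extend the constant guarantee of [1] to a shared relay.

When the number of lines is unrestricted, we obtain the following sharper results.

| Algorithms | Regime | Optimal ratio | Theorems |
|---|---|---|---|
| Deterministic | $1\le m<M$; $N$ unrestricted | exactly $1+R$ | 8 |
| Deterministic | $m=0$; $M,C$ fixed; $N\to\infty$ | $(1+o(1))\sqrt{N/(2MC)}$ | 9 |
| Randomized | $1\le m\le M/2$; $N$ unrestricted | between $\frac{R-1}{2}$ and $\frac R2+O(\sqrt R\log R)$ | 10, 12 |

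Hence randomization saves a factor tending to two as $R\to\infty$. Theorem 10 also shows that attaining the ratio $\frac e{e-1}$ for all numbers of lines requires more than 25.8% extra capacity.

### B. Related works

The trade-off between delay and coding at a two-way relay was analyzed under stochastic traffic in [2]–[4], and under adversarial traffic in [1]. We know of no earlier competitive bounds for lines that share a transmission limit. Giving the online algorithm extra capacity is the resource augmentation approach of [5].

The closest problem is broadcast scheduling, in which one transmission satisfies all pending requests for a page. For total delay with $n$ pages, deterministic algorithms have ratio $\Omega(n)$ [6] and randomized algorithms have ratio $\Omega(\sqrt n)$ [7]. At speed $1+\epsilon$, a lower bound of $\Omega(1/\epsilon)$ appears in [7], and upper bounds polynomial in $1/\epsilon$ appear in [8], [9]. These results do not apply directly here, since a coded transmission serves at most two packets, and they must have opposite directions.

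We use three ideas from that literature.

- Requesting again what has just been served, and then preserving the backlog with a stream at full load, comes from [6], [7]. Theorem 2 is an adaptation of this pattern.
- Rounding a fractional schedule with random offsets, and buffering the overflow, comes from [7], [9].
- The count in Lemma 4(c) resembles the analysis of first-in first-out scheduling for maximum response time [10].

The sharp constants rest on the offline pairing of Section IV and on the weighted copies of Section V.

## II. System overview

### A. Network model

A relay serves lines $k=1,\dots,K$. Line $k$ has two first-in first-out queues $Q_{k,1}$ and $Q_{k,2}$, one for each direction. Packets in both queues may wait.

In slot $t=1,2,\dots$, first $A_{k,i}(t)$ packets join $Q_{k,i}$. Then the relay makes $D_k(t)$ transmissions for line $k$. Each carries the head packet of every non-empty queue of that line. A transmission is *coded* if it carries two packets and *uncoded* if it carries one. Empty transmissions are skipped and cost nothing. The arrival pattern $\mathbf A$ is arbitrary but finite.

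For a sequence $f$, write $f(\tau,t]=\sum_{t'=\tau+1}^t f(t')$. Let $x^+=\max\{x,0\}$. The queue length at the end of slot $t$ is
$$Q_{k,i}(t)=\big(Q_{k,i}(t-1)+A_{k,i}(t)-D_k(t)\big)^+=\max_{0\le\tau\le t}\big(A_{k,i}(\tau,t]-D_k(\tau,t]\big).\tag{1}$$

We sometimes describe a schedule by naming the packets in each transmission, at most one from each queue of its line. Using the same numbers $D_k(t)$ in (1) gives queues that are no longer. Such descriptions therefore give valid upper bounds on cost.

### B. Problem formulation

Let $D$ be the total number of transmissions and let $H=\sum_{t,k,i}Q_{k,i}(t)$ be the holding cost. As in [1], the total cost is $J=CD+H$, where $C>1$.

Fix integers $M\ge1$ and $m\ge0$. An offline schedule must satisfy $\sum_kD_k(t)\le M$ in every slot, and $OPT(\mathbf A)$ is the least cost of such a schedule. An online algorithm sees only past and present arrivals, and must satisfy $\sum_kD_k(t)\le M+m$.

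**Definition 1.** An online algorithm is *$\gamma$-competitive* on a class of patterns if $\mathbb E[J]\le\gamma\cdot OPT(\mathbf A)$ for every fixed $\mathbf A$ in the class. Let $\gamma_{\rm det}(K,N)$ and $\gamma_{\rm rand}(K,N)$ be the infimum of such $\gamma$, over deterministic and over randomized algorithms, for patterns with $K$ lines and at most $N$ packets. An argument $\infty$ denotes the supremum over that argument.

Our lower bounds allow the algorithm to know $K$ and $N$. Our algorithms use neither.

Starred quantities refer to a fixed optimal offline schedule. In particular, $D^*(t)\le M$ is its number of transmissions in slot $t$. We write $h_j$ for the offline delay of packet $j$, so that $H^*=\sum_jh_j$. On a pattern with exactly $N$ packets, every schedule satisfies
$$D\le N\le 2D^*.\tag{2}$$

## III. Two or more lines

This section determines the order of the optimal ratio. Section III-A gives a lower bound with two lines. Section III-B presents an algorithm, and Section III-C shows that it matches the bound.

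### A. A lower bound with two lines

**Theorem 2.** *For $K\ge2$,*
$$\gamma_{\rm rand}(K,N)\ge\frac1{16}\left\lfloor\min\left\{\frac R8,\sqrt{\frac{N}{3M\lceil C\rceil}}\right\}\right\rfloor.$$

*Proof.* Let $r$ be the value of the floor, and assume $r\ge1$. Put $w=\lceil C\rceil r$ and $L=rw$. Choose $k\in\{1,2\}$ uniformly, and let $k'$ be the other line. The arrivals are as follows.

- In slot 1, each of $Q_{1,1}$ and $Q_{2,1}$ receives $Mw$ packets.
- In each of the slots $w+1,\dots,2w$, queue $Q_{k,2}$ receives $M$ packets.
- In each of the slots $2w+1,\dots,w+L$, queue $Q_{k',1}$ receives $M$ packets.

There are at most $3ML\le N$ packets. An offline schedule can empty line $k'$ in the first $w$ slots, code line $k$ in the next $w$ slots, and send the remaining packets on arrival. Thus
$$OPT\le2Mw^2+CM(w+L)\le4Mw^2.$$

The online decisions in the first $w$ slots are independent of $k$. The expected length of $Q_{k',1}$ after slot $w$ is therefore at least $Mw-(M+m)w/2\ge7Mw/16$.

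In each of the next $L$ slots, $Q_{k',1}$ and $Q_{k,2}$ together receive $M$ packets. They lose at most $M+m$, because they belong to different lines. Since $mL\le Mw/8$, their expected total length stays at least $Mw/4$. The expected holding cost is thus at least $rMw^2/4$, and one of the two patterns gives ratio at least $r/16$. ∎

**Remark 3.** The offline schedule above sends every packet of $Q_{k,2}$ on arrival. Theorem 2 therefore also holds in the model of [1] in which the second queue may not wait.

### B. Coding-first algorithm

The *age* in slot $t$ of a packet that arrived in slot $a$ is $t-a+1$. Our deterministic rule is to code whenever possible, and otherwise to send the oldest packet.

Section V needs a version that simulates $n$ copies of the relay with a common capacity $S\ge nM$. We state that version now. The deterministic algorithm is the case $n=1$, $S=M+m$.

> **Algorithm 1: Coding-first scheduling of copies $u=1,\dots,n$.**
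>
> In each slot, give the new arrivals to every copy. Then repeat the following $S$ times, stopping early if all queues are empty.
>
> 1. If some line of some copy has two non-empty queues, make a coded transmission there.
> 2. Otherwise, among all waiting packets in all copies $u$, transmit one that maximizes $\text{age}/u$. Break ties in favor of the head of a queue.

### C. Analysis of Algorithm 1

Order the events of a slot as arrivals, then offline transmissions, then the transmissions of Algorithm 1. At any moment, define
$$\Delta^u_{k,i}=Q^u_{k,i}-Q^*_{k,i},\qquad \Phi=\sum_{u,k}\max\{\Delta^u_{k,1},\Delta^u_{k,2}\}.$$
Let $X(t)$ be the value of $\Phi^+$ at the end of slot $t$. It measures how many transmissions the algorithm is behind. We have $X(0)=0$, and $X(t)=0$ for all large $t$.

Call a transmission *premature* if it is uncoded and the offline schedule still holds its packet at the end of that slot. Let $b(t)$ be the number of premature transmissions in slot $t$. Let $H_c$ be the sum of $h_j$ over all pairs $(j,u)$ such that copy $u$ sends packet $j$ in a coded transmission. Note that $H_c\le nH^*$.

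**Lemma 4.** *Let $H^u$ be the holding cost of copy $u$.*

*(a) $\sum_uH^u\le nH^*+H_c+\sum_tX(t)$.*

*(b) If $X(t)>0$, then $X(t)\le X(t-1)+nD^*(t)-S+b(t)$.*

*(c) If copy $u$ sends packet $j$ prematurely in slot $t$, then $X(t)\le \frac{n(n+1)}{2u}Mh_j$.*

*Proof.* See Appendix A. ∎

**Theorem 5.** *On patterns with at most $N$ packets and any number of lines, Algorithm 1 with $n=1$ and $S=M+m$ has competitive ratio at most*
$$\min\left\{\max\{2,\,1+R\},\ 2+\sqrt{\frac N{2MC}}\right\}.$$

*Proof.* Multiply Lemma 4(b) by $X(t)$. The result also holds when $X(t)=0$. Use $x(x-y)\ge(x^2-y^2)/2$, sum over $t\le T$, and apply Lemma 4(c). Since premature transmissions are uncoded, every $T$ satisfies
$$\frac{X(T)^2}{2}+\sum_{t\le T}X(t)\big(M+m-D^*(t)\big)\le\sum_{t\le T}b(t)X(t)\le M(H^*-H_c).\tag{3}$$

If $m\ge1$, then (3) gives $\sum_tX(t)\le R(H^*-H_c)$. Lemma 4(a) yields $H\le\max\{2,1+R\}H^*$. Together with (2), this proves the first bound.

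For any $m\ge0$, inequality (3) gives $\max_tX(t)\le\sqrt{2MH^*}$ and
$$\sum_tX(t)\le H^*-H_c+\frac{D^*}{M}\max_tX(t).$$
Hence $H\le2H^*+D^*\sqrt{2H^*/M}$. Moreover,
$$D^*\sqrt{\frac{2H^*}M}=\sqrt{\frac{2D^*}{MC}}\cdot\sqrt{CD^*\cdot H^*}\le\sqrt{\frac{2N}{MC}}\cdot\frac{OPT}2 .$$
Together with (2), this proves the second bound. ∎

A single packet shows that every ratio is at least one. Theorems 2 and 5 therefore give the order stated in Section I-A, with absolute constants.

For $K=1$, equation (1) shows that the queues of Algorithm 1 are never longer than the offline queues, so its ratio is at most two. At $m=0$, the ratio thus becomes unbounded as soon as a second line is added.

## IV. Deterministic scheduling of many lines

This section shows that the constants in Theorem 5 are optimal. Our offline schedules initially respect the transmission limit only in expectation, so we begin with a way to make them feasible.

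### A. Buffering a random plan

A *plan* is a finite schedule with no transmission limit. To execute it at capacity $W$, put its transmissions into a first-in first-out buffer and perform up to $W$ of them per slot. Let $Z(t)$ be the buffer length at the end of slot $t$. A transmission carries at most two packets, so buffering adds at most $2\sum_tZ(t)$ to the holding cost.

**Lemma 6.** *Let $W$ be a positive integer and let $0<\eta\le W/2$. Consider a random plan with $\bar Y$ transmissions in expectation. Suppose that, for every $w$, its number of transmissions in any $w$ consecutive slots is a sum of independent $\{0,1\}$-valued variables and has mean at most $(W-\eta)w+1$. Then*
$$\mathbb E\sum_tZ(t)\le\beta(W,\eta)\,\bar Y,\qquad\text{where }\ \beta(W,\eta)=2+\frac1\eta\ln\Big(1+\frac{22W^2}{\eta^4}\Big).$$

*Proof.* See Appendix B. ∎

No independence between different windows is required. The condition on the distribution holds whenever the lines contribute independently and each contribution takes at most two consecutive values.

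### B. An adversary and an offline pairing

Fix a deterministic algorithm. Choose $p\in(0,\frac12]$ and a positive integer $L$ such that
$$\eta:=M-(1-p)(M+m)-1/L>0.\tag{4}$$
Then $\eta\le M/2$. For an integer $T\ge KL$, generate arrivals by two rules.

1. Queue $Q_{k,1}$ receives one packet in slot $kL$, for $k=1,\dots,K$.
2. Whenever the algorithm sends a packet in a slot $t<T$, the opposite queue of that line receives a packet in slot $t+1$.

The algorithm is deterministic, so these rules define a fixed pattern. It has at most $N_0=K+(M+m)T$ packets. In every slot from $kL$ to $T$, line $k$ holds exactly one packet after the arrivals. In particular, the algorithm never codes.

An offline schedule can code any two consecutive packets of a line by holding the first until the second arrives. To stay within its capacity, it needs to hold only a fraction $p$ of the packets.

**Lemma 7.** *This pattern has a random plan with at most $N_0$ transmissions that satisfies the hypothesis of Lemma 6 with $W=M$ and $\eta$ as in (4). Its expected holding cost is*
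$$p\sum_{k=1}^K\big(T+\lceil2pk\rceil-kL\big).\tag{5}$$

*Proof.* Draw independent uniform offsets $\xi_k\in[0,1)$. *Select* the $j$-th packet of line $k$ if
$$\lfloor jp+\xi_k\rfloor>\lfloor(j-1)p+\xi_k\rfloor.$$
Each packet is selected with probability $p$. Since $p\le\frac12$, no two consecutive packets of a line are selected.

When an unselected packet arrives, plan a transmission carrying it, together with its predecessor if the predecessor is selected. If the last packet of line $k$ is selected, plan to send it in the *final slot* $T+\lceil2pk\rceil$ of that line.

Each packet is held with probability $p$ until the next arrival on its line, or until the final slot if it is the last packet. These intervals partition the time from slot $kL$ to the final slot. This gives (5).

Now fix a window of slots. The number of unselected packets in a run of consecutive packets takes at most two consecutive values. If the window contains both an arrival of line $k$ and its final slot, then the last packet contributes exactly one transmission, whether selected or not. If it contains the final slot but no arrival of that line, the contribution is zero or one. In every case, line $k$ contributes one of two consecutive values, independently of the other lines.

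Suppose the window has $w_1$ slots up to $T$ and $w_2$ slots after $T$. It contains at most $(M+m+1/L)w_1+1$ arrivals, and it contains the final slots of at most $w_2/(2p)+1$ lines. Its mean number of transmissions is therefore at most
$$(M-\eta)w_1+(1-p)+w_2/2+p\le(M-\eta)(w_1+w_2)+1.\qquad∎$$

### C. Optimal deterministic ratios

**Theorem 8.** *For all integers $1\le m<M$ and every $C>1$,*
$$\gamma_{\rm det}(\infty,\infty)=1+\frac Mm .$$

*Proof.* Theorem 5 gives the upper bound. For the lower bound, choose $p$ with $\frac m{M+m}<p\le\frac12$, and then choose $L$ large enough for (4). Write $\beta=\beta(M,\eta)$, which depends on neither $K$ nor $T$. Lemmas 6 and 7 give
$$OPT\le pK(T+K)+(C+2\beta)\big(K+(M+m)T\big).$$
The online holding cost is at least $(K-M-m)(T-KL)$. Letting $T\to\infty$, we obtain
$$\gamma_{\rm det}(K,\infty)\ge\frac{K-M-m}{pK+(C+2\beta)(M+m)}.$$
Now let $K\to\infty$, and then let $p$ decrease to $\frac m{M+m}$. ∎

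**Theorem 9.** *Let $m=0$, and fix $M$ and $C$. As $N\to\infty$,*
$$\gamma_{\rm det}(\infty,N)=(1+o(1))\sqrt{\frac N{2MC}} .$$

*Proof.* Theorem 5 gives the upper bound. For the lower bound, the same adversary creates an online backlog close to $K$ at an offline cost close to $K^2/(2M)$. A stream at full load then preserves that backlog. See Appendix C for details. ∎

## V. Randomized scheduling of many lines

The adversary of Section IV releases a partner immediately after each transmission. It cannot do so when the transmission times are random. We show that this is worth a factor tending to two.

### A. Lower bound

**Theorem 10.** *Let $C>1$. If $\gamma_{\rm rand}(\infty,\infty)\le\gamma<\infty$, then*
$$\frac mM\ \ge\ 1-\gamma\big(1-e^{-1/\gamma}\big).\tag{6}$$
*In particular, $\gamma_{\rm rand}(\infty,\infty)\ge(R-1)/2$, and the ratio $\frac e{e-1}$ requires $m/M>0.258$.*

*Proof.* By continuity in $\gamma$, we may assume that a $\gamma$-competitive algorithm exists for each $K$ and $N$. Fix $\eta\in(0,M/2]$ and an integer $\lambda\ge2$. Put $x=\lceil\lambda/\gamma\rceil$.

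In each slot $t\le T$, start $\lfloor(M-\eta)t\rfloor-\lfloor(M-\eta)(t-1)\rfloor$ new lines, each with one packet in its first queue. This uses $K=\lfloor(M-\eta)T\rfloor$ lines. For each line, draw an independent geometric variable $G\in\{1,2,\dots\}$ with mean $\lambda$. If $G\le x$, a partner arrives at the second queue $G$ slots after the start. Otherwise no partner arrives.

*Offline cost.* Plan one transmission per line, at the arrival of the partner if there is one, and at the start otherwise. These times are independent, and their offsets from the starts are identically distributed. Any $w$ consecutive slots contain at most $(M-\eta)w+1$ starts. Averaging over the offset gives the same bound on the mean number of planned transmissions. By Lemma 6, with $\beta=\beta(M,\eta)$,
$$\mathbb E[OPT]\le K\big(\mathbb E[G\,\mathbf 1_{G\le x}]+C+2\beta\big).\tag{7}$$

*Online cost.* A line can be coded only if its first packet is held at the end of some slot and its partner arrives in the next slot. Given the past arrivals and the algorithm's random choices, that arrival has probability at most $1/\lambda$. Summing over lines and slots, the expected number of coded transmissions is at most $\mathbb E[H]/\lambda$. Hence
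$$\mathbb E[D]\ge K\big(1+\Pr[G\le x]\big)-\mathbb E[H]/\lambda .$$

Let $L=\lceil\sqrt T\rceil$. Every packet sent after slot $T+x+L$ has delay at least $L$. Thus $D\le(M+m)(T+x+L)+H/L$, and so
$$\Big(\frac1\lambda+\frac1L\Big)\mathbb E[H]\ge K\big(1+\Pr[G\le x]\big)-(M+m)(T+x+L).$$

*Comparison.* Use $\mathbb E[H]\le\gamma\,\mathbb E[OPT]$ and (7). Dividing by $K$ and letting $T\to\infty$ gives
$$\frac\gamma\lambda\big(\mathbb E[G\,\mathbf 1_{G\le x}]+C+2\beta\big)\ge1+\Pr[G\le x]-\frac{M+m}{M-\eta}.$$
As $\lambda\to\infty$, the variable $G/\lambda$ converges in distribution to an exponential variable with mean one. Take this limit and then let $\eta\to0$. We get
$$\gamma\Big(1-\big(1+\tfrac1\gamma\big)e^{-1/\gamma}\Big)\ge1-e^{-1/\gamma}-\frac mM,$$
which is (6).

Since $e^{-y}\ge\frac{2-y}{2+y}$ for $y\ge0$, the right side of (6) is at least $1/(2\gamma+1)$. This gives $\gamma\ge(R-1)/2$. At $\gamma=\frac e{e-1}$, the right side of (6) equals $0.2587\ldots$. ∎

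### B. Randomized online scheduling algorithm

Under a steady backlog, copy $u$ of Algorithm 1 keeps an unpaired packet for a time proportional to $u$. The average of the copies therefore spreads the waiting time almost uniformly between zero and twice its mean. Algorithm 2 rounds this average, reserving a small part of the extra capacity for the buffer.

> **Algorithm 2: Randomized scheduling, for $m\ge1$.**
>
> Set $n=1+\lceil\sqrt R\rceil$ and $S=n(M+m)-m$. Draw an independent uniform offset $\xi_k\in[0,1)$ for each line. In slot $t$:
>
> 1. Simulate slot $t$ of Algorithm 1. Let $F_k(t)$ be the number of simulated transmissions for line $k$ so far, over all copies, divided by $n$.
> 2. Plan $\lfloor F_k(t)+\xi_k\rfloor-\lfloor F_k(t-1)+\xi_k\rfloor$ transmissions for each line $k$, and add them to the buffer.
> 3. Perform the first $M+m$ transmissions in the buffer, or all of them if there are fewer.

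Algorithm 2 respects its transmission limit for every outcome of the offsets.

### C. Analysis of Algorithm 2

The proof of Theorem 5 charges $X(t)$ to a premature transmission in slot $t$. With many copies, that charge is too large. The next lemma allows a smaller charge when the deficit is about to fall.

**Lemma 11.** *Suppose that $g=S-nM>0$, and define*
$$\varphi(t)=\min_{t'\ge t}\big(X(t')+g(t'-t)\big).$$
*Then $g\sum_tX(t)\le\sum_t\varphi(t)b(t)$.*

*Proof.* We have $0\le\varphi\le X$ and $\varphi(t)=\min\{X(t),\varphi(t+1)+g\}$. Put $r=X-\varphi$. Whenever $r(t)>0$, we have $\varphi(t)-\varphi(t+1)=g$. All these sequences vanish at $t=0$ and for large $t$. Summation by parts gives
$$\begin{aligned}\sum_t\varphi(t)\big(X(t)-X(t-1)\big)&=\sum_t\varphi(t)\big(\varphi(t)-\varphi(t-1)\big)+\sum_tr(t)\big(\varphi(t)-\varphi(t+1)\big)\\&=\frac12\sum_t\big(\varphi(t)-\varphi(t-1)\big)^2+g\sum_tr(t).\end{aligned}$$
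If $\varphi(t)>0$, then $X(t)>0$, and Lemma 4(b) gives $b(t)\ge X(t)-X(t-1)+g$. Therefore
$$\sum_t\varphi(t)b(t)\ge g\sum_tr(t)+g\sum_t\varphi(t)=g\sum_tX(t).\qquad∎$$

**Theorem 12.** *Let $1\le m\le M/2$. For any number of lines and packets, Algorithm 2 has competitive ratio at most $R/2+O(\sqrt R\log R)$, with an absolute implied constant. Consequently, $\gamma_{\rm rand}(\infty,\infty)=(1+o(1))R/2$ as $R\to\infty$, uniformly in $C>1$.*

*Proof.* We bound the costs of the simulation, the plan and the buffer in turn.

*The simulation.* Here $g=(n-1)m$. Fix a packet $j$ that is sent prematurely in at least one copy. Let $v$ be the largest such copy, and let $t_v$ be the slot of that transmission.

Suppose that copy $u<v$ also sends $j$ prematurely, in slot $t_u$. Then $t_u\le t_v$, because otherwise $j$ would have had a strictly higher priority in copy $u$ when it was chosen in copy $v$. Also $t_v-t_u\le h_j$, because the offline schedule holds $j$ from its arrival through slot $t_v$.

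Each premature transmission of $j$ therefore occurs in a slot where $\varphi\le X(t_v)+gh_j$. There are at most $v$ of them. By Lemma 4(c), their total contribution to $\sum_t\varphi(t)b(t)$ is at most
$$v\big(X(t_v)+gh_j\big)\le\Big(\frac{n(n+1)}2M+ng\Big)h_j .$$
Sum over $j$, and apply Lemma 11, Lemma 4(a) and $H_c\le nH^*$. This gives
$$\frac1n\sum_uH^u\le\Big(3+\frac{n+1}{n-1}\cdot\frac R2\Big)H^*\le\Big(3+\frac R2+\sqrt R\Big)H^*.\tag{8}$$

*The plan.* Fix $k,i,t$, and put
$$q=\max_{0\le\tau\le t}\big(A_{k,i}(\tau,t]-F_k(t)+F_k(\tau)\big).$$
Applying (1) to each copy shows that $q\le\frac1n\sum_uQ^u_{k,i}(t)$. Arrivals are integers, so (1) also shows that the planned queue length is
$$\max_{0\le\tau\le t}\big(A_{k,i}(\tau,t]+\lfloor F_k(\tau)+\xi_k\rfloor\big)-\lfloor F_k(t)+\xi_k\rfloor=\lfloor q+F_k(t)+\xi_k\rfloor-\lfloor F_k(t)+\xi_k\rfloor .$$
Its expectation is $q$, and it is zero once the simulation has finished. The plan therefore sends all packets, and (8) bounds its expected holding cost.

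*The buffer.* Let the pattern have exactly $N$ packets. In a window $(\tau,t]$, the lines contribute independently. The contribution of line $k$ takes at most two consecutive values and has mean $F_k(t)-F_k(\tau)$. These means sum to at most $(M+m-m/n)(t-\tau)$.

Lemma 6 thus applies with $W=M+m$, $\eta=m/n$ and $\bar Y\le N$. By (2) and $C>1$, the expected added holding cost is at most $2\beta N\le4\beta\cdot OPT$. Since $m\ge1$,
$$\beta=\beta(M+m,m/n)\le2+2n\ln\big(1+22(R+1)^2n^4\big)=O(\sqrt R\log R).$$

Finally, the transmission cost is at most $2CD^*$ by (2). Altogether,
$$\mathbb E[J]\le\big(3+R/2+\sqrt R+4\beta\big)\,OPT.$$
The last assertion of the theorem follows from Theorem 10. ∎

## VI. Concluding remarks

A shared transmission limit rules out a traffic-independent competitive ratio, even for two lines and randomized algorithms. Extra capacity restores a finite ratio. With an unrestricted number of lines and $1\le m<M$, coding first and otherwise sending the oldest packet is an optimal deterministic rule. Randomization improves on it by a factor tending to two as $M/m$ grows.

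Several questions remain open. For randomized algorithms, we have not determined the exact ratio at a fixed $R$, or the leading constant when $m=0$. For a fixed number of lines, we have determined only the order of the ratio. Our upper bounds concern one relay, and we make no claim about the end-to-end cost in a network of shared relays.

## Appendix A: Proof of Lemma 4

Each copy and the offline schedule serve a given queue in the same order. Hence $(\Delta^u_{k,i})^+$ is the number of packets of that queue which the offline schedule has sent and copy $u$ has not.

**(a)** Let $P(t)=\sum_{u,k}\min_iQ^u_{k,i}(t)$. Since $\Delta^u_{k,i}\le Q^u_{k,i}$, at the end of slot $t$ we have
$$\sum_{u,k,i}\Delta^u_{k,i}=\Phi+\sum_{u,k}\min_i\Delta^u_{k,i}\le X(t)+P(t).$$
Summed over $t$, the left side is $\sum_uH^u-nH^*$. It remains to show that $\sum_tP(t)\le H_c$.

Suppose $P(t)>0$, and let $\tau<t$ be the last slot with $P(\tau)=0$, possibly $\tau=0$. In each line of each copy, mark one queue that is empty at the end of slot $\tau$. Below, packets in different copies are counted separately.

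In each of the slots $\tau+1,\dots,t$, a coded transmission is still available at the end of the slot. So all $S$ transmissions in these slots are made and are coded. They remove $S(t-\tau)$ packets from marked queues. Another $P(t)$ packets in marked queues have a partner waiting at the end of slot $t$, and will be coded later.

All these $S(t-\tau)+P(t)$ packets arrived after slot $\tau$. An offline transmission carries at most one of them per copy. By the end of slot $t$, the offline schedule has therefore sent at most $nM(t-\tau)\le S(t-\tau)$ of them.

Thus there are at least $P(t)$ pairs $(j,u)$ such that $j$ is coded in copy $u$ and is held offline at the end of slot $t$. Summing over $t$ proves the claim.

**(b)** Arrivals do not change $\Phi$. An offline transmission raises $\Phi$ by at most $n$. No transmission of Algorithm 1 raises it.

A coded transmission lowers both differences of its line, and so lowers $\Phi$ by one. Consider an uncoded transmission that is not premature. Just before it, the difference for its queue is at least one. The difference for the opposite queue, which is empty, is at most zero. This transmission also lowers $\Phi$ by one.

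If $X(t)>0$, some copy has a packet left at the end of slot $t$, so all $S$ transmissions were made. At least $S-b(t)$ of them lowered $\Phi$ by one. Since $\Phi\le X(t-1)$ at the start of the slot, the inequality follows.

**(c)** Consider the moment just before the premature transmission. No line of any copy has two non-empty queues. The age of $j$ is at most $h_j$, because $j$ is held offline through slot $t$. By the priority rule, every packet waiting in copy $v$ has age at most $vh_j/u$.

The contribution of copy $v$ to $\Phi$ is at most the number of its waiting packets that the offline schedule has already sent. No two of these were sent in the same offline transmission, since any two on the same line are in the same queue. All of them arrived, and hence were sent offline, within the last $\lfloor vh_j/u\rfloor$ slots, including slot $t$. There are thus at most $Mvh_j/u$ of them.

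Summing over $v$ gives $\Phi\le\frac{n(n+1)}{2u}Mh_j$. The remaining transmissions of the slot do not increase $\Phi$. ∎

## Appendix B: Proof of Lemma 6

Let $Y(t)$ be the number of transmissions planned in slot $t$, with $Y(t)=0$ for $t\le0$. Then $Z(t)=\max_{w\ge0}\big(Y(t-w,t]-Ww\big)$. For any integer $\ell\ge0$, it follows that
$$Z(t)\le Y(t-\ell,t]+\sum_{j\ge1}\big(Y_{t,j}-W(\ell+j)\big)^+,\qquad Y_{t,j}=Y(t-\ell-j,\,t-\ell].\tag{9}$$

Define $\theta$ by $e^\theta=W/(W-\eta)$. Then $e^\theta\le2$ and $\theta W\ge\eta+\eta^2/(2W)$.

Let $V=\sum_iB_i$ be a sum of independent $\{0,1\}$-valued variables with mean $\mu$. Then
$$\mathbb E[Ve^{\theta V}]=\sum_i\mathbb E[B_i]\,e^\theta\,\mathbb E\big[e^{\theta(V-B_i)}\big]\le2\mu\exp\big(\mu(e^\theta-1)\big).$$
For $V=Y_{t,j}$, the hypothesis gives $\mu(e^\theta-1)\le\eta j+1$. Using $(V-a)^+\le Ve^{\theta(V-a)}$ for $a\ge0$, we obtain
$$\mathbb E\big(Y_{t,j}-W(\ell+j)\big)^+\le2e\,\mathbb E[Y_{t,j}]\,e^{-\eta\ell}\,e^{-\eta^2j/(2W)} .$$

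Now $\sum_t\mathbb E[Y_{t,j}]=j\bar Y$, and $\sum_{j\ge1}je^{-cj}\le c^{-2}$ for $c>0$. Summing (9) over $t$ gives
$$\mathbb E\sum_tZ(t)\le\Big(\ell+\frac{8eW^2}{\eta^4}e^{-\eta\ell}\Big)\bar Y .$$
Take $\ell=\lceil\eta^{-1}\ln(1+22W^2/\eta^4)\rceil$. Since $8e<22$, the factor in parentheses is at most $\ell+1\le\beta(W,\eta)$. ∎

## Appendix C: The lower bound in Theorem 9

Fix $0<\delta<1/(3M)$. Choose $L$ so large that $p=(1+\delta)/(LM)$ is at most $\delta$. With $m=0$, condition (4) holds with $\eta=\delta/L$. Run the adversary of Section IV-B with
$$K=\lceil\sqrt{2MCN}\rceil,\qquad T=KL .$$
Asymptotic notation below refers to $N\to\infty$ with $M,C,\delta,L$ fixed. This first phase has at most $N_0=O(K)$ packets.

*Offline schedule for the first phase.* Let $H_0$ be the holding cost of the plan in Lemma 7. By (5),
$$\mathbb E[H_0]\le\Big(\frac{pL}2+p^2\Big)K^2+O(K)\le\Big(\frac{1+\delta}{2M}+\delta^2\Big)K^2+O(K).$$
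Lemma 6 gives $\mathbb E\sum_tZ(t)=O(K)$. Fix offsets for which $H_0+\sqrt K\sum_tZ(t)$ is at most its expectation. Then $\sum_tZ(t)=O(K^{3/2})$, and the buffered schedule has holding cost at most
$$\Big(\frac{1+\delta}{2M}+\delta^2+o(1)\Big)K^2 .$$

The buffer shrinks by at most $M$ per slot, so $\sum_tZ(t)\ge(\max_tZ(t))^2/(2M)$. Hence $\max_tZ(t)=O(K^{3/4})$. Nothing is planned after slot $T+\lceil2pK\rceil$. For large $N$, the offline relay is therefore empty by the end of slot $T'=T+\lceil3pK\rceil$.

*The second phase.* In each of the $\lfloor(N-N_0)/M\rfloor$ slots after $T'$, give $M$ packets to the first queue of a new line. The whole pattern has at most $N$ packets. The offline relay sends the new packets on arrival, so
$$OPT\le CN+\Big(\frac{1+\delta}{2M}+\delta^2+o(1)\Big)K^2=\big(2+\delta+2M\delta^2+o(1)\big)CN .$$

*Online cost.* The online relay holds $K$ packets after the arrivals of slot $T$. It never has a pair to code, so it sends at most $M$ packets per slot. At least $K-M(\lceil3pK\rceil+1)$ packets remain after slot $T'$, and the backlog cannot fall below this number during the second phase. Thus
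$$J\ge\big(1-3M\delta-o(1)\big)\frac{KN}M .$$
Dividing the two bounds gives
$$\frac J{OPT}\ge\left(\frac{2(1-3M\delta)}{2+\delta+2M\delta^2}-o(1)\right)\sqrt{\frac N{2MC}} .$$
None of the estimates depends on the algorithm. Letting $N\to\infty$ and then $\delta\to0$ completes the proof. ∎
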